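# Efficiency Bounds for Prepivoted Inference in Nonparametric Regression and Regression-Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prepivoting the local linear (LL) bootstrap gives confidence intervals about 17% shorter than robust bias correction (RBC) intervals with the same kernel and bandwidth. We ask how far this gain can be taken. At interior points we find the exact frontier between asymptotic length and remaining bias for LL bootstraps with arbitrary symmetric nonnegative kernels, any fixed ratio of pilot to main bandwidth, and averaging. The frontier is RBC. Each such interval has the same length as an Epanechnikov RBC interval, at a rescaled bandwidth, whose worst-case coverage under local perturbations with bounded fourth derivative is at least as high. Without averaging it is strictly higher. If the remaining bias is ignored and a single kernel is used at its MSE-optimal bandwidth, no kernel raises the gain over Epanechnikov RBC to 19%, whereas a change of kernel shortens RBC itself by 30%. At a regression-discontinuity cutoff we give conditions, met by the five kernels whose variance constants have been published, under which triangular RBC attains the same length with strictly smaller bias. Near a boundary, with the uniform kernel, the prepivoted interval can be longer than RBC by an arbitrarily large factor.

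**Keywords:** Nonparametric regression; Prepivoting; Robust bias correction; Twicing; Efficiency bounds; Regression discontinuity.

## 1 Introduction

Local linear regression is the standard tool for estimating a conditional mean at a point, and the treatment effect in a regression-discontinuity (RD) design. At the bandwidth that minimizes mean squared error (MSE), its bias is of the same order as its standard deviation. The most common remedy is the RBC interval of Calonico et al. (2014, 2018), which subtracts an estimate of the bias and accounts for the added variance.

Cavaliere, Gonçalves, Nielsen and Zanelli (henceforth CGNZ) obtain an alternative by applying Beran's (1987) prepivoting to a bootstrap that resamples around the local linear fit, in the tradition of Härdle and Marron (1991). Their interval has correct asymptotic coverage. By numerical integration they find that it is 14% to 17% shorter than RBC for the usual kernels. They also suggest a separate pilot bandwidth, and they leave other bootstrap schemes open. It is natural to ask what the best scheme would gain.

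The interval of CGNZ is centered at a "twiced" estimator (Stuetzle and Mittal, 1979), whose equivalent kernel is of fourth order. Particular kernels of this kind are compared by Jones and Foster (1993). The closest optimality results are those of Gasser et al. (1985) and Granovsky and Müller (1991) for kernels with the minimal number of sign changes, and of Fan et al. (1997) and Cheng et al. (1997) for local polynomial fits. Some such restriction is indispensable, since a general kernel can have fourth moment zero. These results do not settle our question, because the kernels produced by the bootstrap can change sign arbitrarily often. To compare intervals we use the ratio of worst-case bias to standard deviation, following Armstrong and Kolesár (2020).

We make three contributions. First, at interior points we find the exact length–bias frontier of all LL bootstraps and their averages, and show that it is attained by RBC (Theorem 3.1). A convexity inequality takes the place of the sign-change condition, and an explicit mixture of bootstraps shows that the bound is sharp. Second, we consider the criterion of CGNZ, length at the MSE-optimal bandwidth. Their interior gain of 17.5% cannot be raised to 19% by any kernel, and the ranking of the two methods is reversed once both may choose their kernel (Theorem 3.2). Third, we treat the modified interval that CGNZ use at boundaries. At an RD cutoff it is strictly dominated by triangular RBC for the five standard kernels (Theorem 4.1). Near the boundary, with the uniform kernel, its relative length is unbounded (Proposition 4.2). None of this contradicts the validity theorems of CGNZ.

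Section 2 describes the intervals. Section 3 treats interior points and Section 4 treats RD designs. Section 5 gives numerical values, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** We write $R(L):=\int L^2=\|L\|^2$, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, $*$ for convolution, and $u_+:=\max(u,0)$. A rescaling of $L$ is $L(\cdot/b)/b$ with $b>0$. The standard normal cdf is $\Phi$, and $z:=\Phi^{-1}(1-\alpha/2)$. The bound $|\gamma^{(s)}|\le M$ means that $\gamma^{(s-1)}$ is $M$-Lipschitz.

## 2 Prepivoting and Equivalent Kernels

Let $y_i=g(x_i)+\varepsilon_i$ with $E(\varepsilon_i|x_i)=0$, and let $x$ be an interior point. Let $\hat g$ and $\breve g$ be local linear estimators with bandwidth $h$ and kernels $K$ and $G$. We do not normalize the supports, so $G$ absorbs any fixed ratio of pilot to main bandwidth.

The LL bootstrap draws $y_i^*=\breve g(x_i)+\varepsilon_i^*$ and uses the statistic $\hat g^*(x)-\breve g(x)$. CGNZ take $G=K$. Prepivoting gives the interval
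$$[\hat\theta\pm z\,\widehat{\rm se}],\qquad \hat\theta:=\hat g(x)-E^*[\hat g^*(x)-\breve g(x)],\tag{2.1}$$
where $\widehat{\rm se}$ estimates the conditional standard deviation of $\hat\theta$. This is exact for Gaussian bootstrap errors. It holds up to $o_p((nh)^{-1/2})$ whenever the centered bootstrap statistic is asymptotically normal (CGNZ, 2026, Theorem 2.1). We work with (2.1) throughout.

The center $\hat\theta$ is linear in the $y_i$, with equivalent kernel
$$L=K+G-K*G.\tag{2.2}$$
One may also average finitely many estimators, and their bootstrap statistics, before prepivoting. With weights $\pi_j\ge0$ summing to one, this gives
$$L=\sum_j\pi_j(K_j+G_j-K_j*G_j).\tag{2.3}$$

By RBC we mean the version that CGNZ use as their benchmark, with one kernel and one bandwidth. It has the form (2.1) with $\hat\theta$ the local quadratic estimator. Its equivalent kernel is the unique product of $K$ and a quadratic whose moments of order $0,1,2$ are $1,0,0$.

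## 3 Main Results

### 3.1 Review of asymptotic theory

**Assumption 1.** The pairs $(y_i,x_i)$ are i.i.d. and $E(\varepsilon_i^4|x_i)$ is bounded. The density $f$ of $x_i$ and the conditional variance $\sigma^2$ are continuous and positive at $x$. The function $g$ is three times continuously differentiable near $x$.

**Assumption 2.** Every kernel is a symmetric probability density with compact support and bounded variation.

**Assumption 3.** $h\to0$, $nh\to\infty$ and $nh^5=O(1)$.

At a fixed $g$, all our intervals have limiting coverage $1-\alpha$, and this remains true when $h$ is multiplied by any constant. Validity alone therefore puts no lower bound on the length constant. The cost of a shorter interval becomes visible under local perturbations of $g$.

**Lemma 3.1.** *Let Assumptions 1–3 hold, and replace $g$ by $g_n:=g+(nh)^{-1/2}\gamma((\cdot-x)/h)$ with $\gamma$ continuous. Take any interval from Section 2, with equivalent kernel $L$ and a consistent standard error. Its length times $\sqrt{nh}$ converges in probability to $2z\sigma(x)\sqrt{R(L)/f(x)}$. Its coverage of $g_n(x)$ converges to*
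$$\Phi(z-t)-\Phi(-z-t),\qquad t:=\frac{\sqrt{f(x)}}{\sigma(x)}\cdot\frac{\int L\gamma-\gamma(0)}{\sqrt{R(L)}}.$$

The *worst-case coverage of order $s$* is the infimum of this limit over $|\gamma^{(s)}|\le M$. For each $M>0$ it is strictly decreasing in $B_s(L)/\sqrt{R(L)}$, where
$$B_s(L):=\sup\Big\{\Big|\int L\gamma-\gamma(0)\Big|:\ |\gamma^{(s)}|\le1\Big\}.$$

### 3.2 The frontier of the LL bootstrap

Let $(X,Y)$ have a bounded, compactly supported joint density that is even in each argument. Write $p_W$ for the density of $W$, and let $\mathcal L$ be the class of all functions
$$L=p_X+p_Y-p_{X+Y}.$$
Independent $X$ and $Y$ give (2.2), and mixtures of independent pairs give (2.3). Every $L\in\mathcal L$ is even, with $\int L=1$ and $\int u^2L=0$.

For real $s>2$, put $\beta_s(L):=-\int|u|^sL(u)\,du$ and define
$$L_s(u):=\frac{3(s+1)}{8s(s-2)}\Big\{3(s-2)-5su^2+2(s+3)|u|^s\Big\}\mathbb I_{\{|u|\le1\}},$$
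$$R_s:=\frac{9(s+1)}{4(2s+1)},\qquad \beta_s^*:=\frac{3(s-2)}{2(s+3)(2s+1)}.$$

**Theorem 3.1.** *Let $s>2$.*

*(i) Every $L\in\mathcal L$ satisfies*
$$R(L)^s\,\beta_s(L)\ \ge\ R_s^s\,\beta_s^*,\tag{3.1}$$
*with equality if and only if $L$ is a rescaling of $L_s$.*

*(ii) The bound is sharp: $L_s\in\mathcal L$, and the right side of (3.1) is the infimum over the finite averages (2.3). For a single pair (2.2), the inequality is strict.*

*(iii) $L_s$ is the RBC equivalent kernel of a kernel $K_s$ satisfying Assumption 2. In particular, $K_4$ is the Epanechnikov kernel.*

*(iv) For $s\in\{3,4\}$ and $L\in\mathcal L$, we have $B_s(L)=\beta_s(L)/s!$.*

Rescaling by $b$ divides $R$ by $b$ and multiplies $\beta_s$ by $b^s$. Together with Lemma 3.1, this gives the following.

**Corollary 3.1.** *Under the conditions of Lemma 3.1, let $L$ be as in (2.3), $s\in\{3,4\}$ and $b:=R_s/R(L)$. The RBC interval with kernel $K_s$ and bandwidth $bh$ has the same asymptotic length as the prepivoted interval. For every $M>0$, its worst-case coverage of order $s$ is at least as high, and it is strictly higher in the case (2.2). For $s=4$, its limiting coverage is also at least as high at each polynomial $\gamma$ of degree at most five.*

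In the case (2.2), a bandwidth slightly above $bh$ thus makes RBC strictly better in both length and worst-case coverage. The factor $b$ depends on the kernels only, so nothing has to be estimated.

**Remark 3.1.** If $L$ changes sign only once on $(0,\infty)$, inequality (3.1) for $s=4$ is the classical optimality of the Gasser–Müller–Mammitzsch kernel $L_4$. Theorem 3.1 needs no such condition. For example, take $K(u)=(1+\cos N\pi u)/2$ on $[-1,1]$ with $N$ a positive integer. Then $2K-K*K$ is positive at every interior peak of $K$ and negative at every interior zero.

### 3.3 Efficiency at the MSE-optimal bandwidth

We now disregard the remaining bias and compare lengths only. Let $g''(x)\ne0$, $G=K$ and $\mu:=\int u^2K$. Each kernel is used at the asymptotically MSE-optimal bandwidth of its own local linear estimator, which is proportional to $\{R(K)/(n\mu^2)\}^{1/5}$.

Let $\ell_{LL}(K)$ and $\ell_{RBC}(K)$ be the resulting asymptotic lengths, divided by that of Epanechnikov RBC. For the Epanechnikov kernel, $\ell_{LL}=0.825$, which is the gain found by CGNZ.

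**Theorem 3.2.** *At an interior point, with infima taken over the kernels of Assumption 2,*
$$\inf_K\ell_{LL}(K)\ge\Big\{\frac{(4-\sqrt3)^2}{42}\Big\}^{1/10}>0.81,\qquad \inf_K\ell_{RBC}(K)\le\sqrt{12/25}<0.70.$$

The best constant for the LL bootstrap thus lies between $0.810$ and $0.826$; we do not determine it exactly. The kernels that give the second bound imitate a large pilot bandwidth and have a large remaining bias. We do not recommend them. They show that the ranking by length at the MSE-optimal bandwidth depends on the kernels one considers.

## 4 (Sharp) Regression-Discontinuity Design

Consider one side of a cutoff at zero, with support $[0,\infty)$ in units of $h$, and let $G=K$. For $c\ge0$ define $\mu_j(c):=\int_{-c}^\infty t^jK(t)\,dt$ and
$$\lambda_c(t):=\frac{\mu_2(c)-\mu_1(c)t}{\mu_0(c)\mu_2(c)-\mu_1(c)^2},\qquad w_c(u):=\lambda_c(u-c)K(u-c),\qquad (S\phi)(c):=\int_0^\infty w_c\,\phi .$$
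Thus $S$ is the limiting local linear smoother. Its bias constant is $C(c):=(Su^2)(c)-c^2$, and that of the bootstrap is $C_2:=SC$.

These two constants differ near the boundary. CGNZ therefore multiply the bootstrap statistic by the sample analogue $Q_n$ of $Q:=C/C_2$. At the point $ch$, provided $C_2(c)\neq0$, the modified interval has equivalent kernel
$$\Lambda_c(u):=\{1+Q(c)\}\,w_c(u)-Q(c)\int_0^\infty w_c(v)\,w_v(u)\,dv,\qquad u\ge0.$$
Lemma 3.1 holds for this interval, and for RBC at $ch$, with the same proof.

We impose Assumption 1 on each side of the cutoff. The sample weights reproduce quadratics exactly. Hence, for fixed regression functions $g_0$ on the left and $g_1$ on the right, the center of the RD interval has conditional bias
$$\tfrac16h^3\,m_3(\Lambda_0)\{g_1'''(0+)+g_0'''(0-)\}+o_p(h^3),\qquad m_3(L):=\int_0^\infty u^3L.\tag{4.1}$$
Its variance is proportional to $R(\Lambda_0)$. The same formulas hold for triangular RBC at bandwidth $bh$, whose equivalent kernel is $T_b:=T(\cdot/b)/b$ with
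$$T(u):=(12-72u+120u^2-60u^3)\,\mathbb I_{\{0\le u\le1\}},\qquad R(T)=\tfrac{72}7,\qquad m_3(T)=\tfrac1{35}.$$

Let $c_0:=\mu_2(0)/\mu_1(0)$. Let $\zeta_1<\zeta_2$ be the zeros of the quadratic orthogonal polynomial for the weight $K$ on $[0,1]$.

**Assumption 4.** $K$ is positive and log-concave on $(-1,1)$ and zero outside $[-1,1]$. Moreover: (i) $\mu_2(c_0)\ge\mu_1(c_0)$; (ii) $\xi:=9\zeta_1/5$ satisfies $\xi<1$ and $\int_0^\xi w_0\ge1$.

**Theorem 4.1.** *Let Assumptions 2 and 4 hold. Then $C_2(0)<0$ and $Q(0)>0$. If $b:=72/\{7R(\Lambda_0)\}$ satisfies $1+\mu\le b<2$, then*
$$R(T_b)=R(\Lambda_0),\qquad 0<m_3(T_b)<m_3(\Lambda_0),\qquad B_3(T_b)<B_3(\Lambda_0).$$

So triangular RBC at bandwidth $bh$ has the same length as the modified prepivoted interval, and strictly higher worst-case coverage of order three. Its leading bias (4.1) is strictly smaller in absolute value whenever that term is nonzero.

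Table 1 checks the conditions. Apart from its last two columns, it involves only integrals of polynomials. The values of $R(\Lambda_0)$ are those computed numerically by CGNZ (Table 1). For the uniform kernel we use their reported length ratio $0.86$ (CGNZ, 2026, Table 1) and the RBC constant $9$.

**Table 1: The conditions of Theorem 4.1**

| $K$ | $c_0$ | $\mu_2(c_0)/\mu_1(c_0)$ | $\zeta_1$ | $\int_0^\xi w_0$ | $1+\mu$ | $R(\Lambda_0)$ | $b$ |
|---|---|---|---|---|---|---|---|
| Uniform | 2/3 | 1.56 | 0.211 | 1.087 | 1.33 | 6.66 | 1.55 |
| Triangular | 1/2 | 1.31 | 0.155 | 1.060 | 1.17 | 7.18 | 1.43 |
| Epanechnikov | 8/15 | 1.37 | 0.173 | 1.086 | 1.20 | 6.80 | 1.51 |
| Biweight | 16/35 | 1.22 | 0.150 | 1.085 | 1.14 | 7.67 | 1.34 |
| Triweight | 128/315 | 1.11 | 0.134 | 1.085 | 1.11 | 8.54 | 1.20 |

We do not prove exact domination at the cutoff for other kernels or pilots. The next bound shows that they can gain very little. It applies the modulus-of-continuity argument of Donoho (1994) to an explicit spline. Gao (2018) solves the related minimax problem for a bounded second derivative, and Ghosh et al. (2026) treat the third derivative numerically.

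**Proposition 4.1.** *Let $L\in L^2[0,\infty)$ have compact support, and let $b>0$. If $B_3(L)/\sqrt{R(L)}\le B_3(T_b)/\sqrt{R(T_b)}$, then $\sqrt{R(L)/R(T_b)}>0.998$.*

The factor $Q_n$ is meant to be used without knowing the distance to the boundary. Between the boundary and the interior, however, it can have a pole.

**Proposition 4.2.** *For the uniform kernel there is $c_*\in(0,2-\sqrt3)$ such that $R(\Lambda_c)\to\infty$ as $c\to c_*$. The corresponding RBC constant is at most $9$ for every $c\ge0$.*

## 5 Numerical Illustration

Table 2 evaluates Corollary 3.1 for $s=4$ and $G=K$, where $\beta_4(L)=6\mu^2$. The last column, $126\mu^2/b^4$, is the remaining bias of the prepivoted interval divided by that of the equally long Epanechnikov RBC interval.

**Table 2: Interior points**

| $K$ | $R(2K-K*K)$ | $b$ | Bias ratio |
|---|---|---|---|
| Uniform | 0.833 | 1.50 | 2.77 |
| Triangular | 0.946 | 1.32 | 1.15 |
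| Epanechnikov | 0.851 | 1.47 | 1.08 |

With the Epanechnikov kernel and a common bandwidth, the 17.5% reduction in length multiplies the standardized quartic bias by $6.1$. A quartic perturbation that lowers the limiting coverage of RBC from 95% to 94.3% lowers that of the prepivoted interval to 66.7%. The equally long RBC interval covers with probability 70.8%.

## 6 Conclusion

At interior points, the gain of the prepivoted LL bootstrap over RBC is paid for in remaining bias. No choice of kernel, fixed bandwidth ratio or average obtains it more cheaply than rescaling the RBC bandwidth, and the best mixture of LL bootstraps is exactly RBC. The same domination holds at an RD cutoff for the standard kernels. Our frontier concerns one bootstrap correction of a local linear estimator; higher polynomial orders and nonlinear pilots are not covered.

# Appendix

## A Proofs of the Main Results

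### A.1 Proof of Lemma 3.1

The argument is standard. Put $u_i:=(x_i-x)/h$ and $N_n:=(nhf(x))^{-1}\sum_i\delta_{u_i}$. By Chebyshev's inequality and monotonicity, $N_n(I)-|I|\to_p0$ uniformly over intervals $I$ in any compact part of the rescaled support. Integration by parts gives $\int\phi\,dN_n\to_p\int\phi$, uniformly over functions with a common compact support and uniformly bounded variation.

Hence the local design matrices converge to nonsingular limits, uniformly over evaluation points within $O(h)$ of $x$. The convolution sums also converge uniformly. In Section 4, $Q_n\to_pQ(c)$ when $C_2(c)\ne0$. Thus $\hat\theta=\sum_ia_iy_i$, where
$$a_i=(nhf(x))^{-1}\{L(u_i)+o_p(1)\}$$
uniformly in $i$, and $a_i=0$ for $u_i$ outside a fixed compact set.

This gives the limiting variance, and Lyapunov's theorem gives conditional asymptotic normality. The weights reproduce linear functions and $\int u^2L=0$, so $g$ contributes bias $o_p(h^2)=o_p((nh)^{-1/2})$. The perturbation contributes $(nh)^{-1/2}\{\int L\gamma-\gamma(0)+o_p(1)\}$. When the weights reproduce quadratics, one more Taylor term gives (4.1). ∎

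### A.2 Proof of Theorem 3.1

*Step 1: $L_s$ belongs to $\mathcal L$.* Let $V$ have density $\rho(v):=\kappa(v^2-v^s)$ on $[0,1]$, where $\kappa:=3(s+1)/(s-2)$. Given $V$, let $(X,Y)$ be uniform on the perimeter $\{|x|+|y|=V\}$. The joint density is $q(x,y)=\rho(v)/(4v)$ with $v=|x|+|y|$. It is continuous, compactly supported and even in each argument.

Given $V$, each of $X$ and $Y$ is uniform on $[-V,V]$. The sum $X+Y$ equals $\pm V$ on two sides of the square and is uniform on $[-V,V]$ on the other two. Therefore, for $|u|\le1$,
$$p_X(u)=p_Y(u)=\frac\kappa2\Big\{\frac{1-u^2}2-\frac{1-|u|^s}s\Big\},\qquad p_{X+Y}(u)=\frac{p_X(u)}2+\frac{\rho(|u|)}4.$$
Substitution gives $p_X+p_Y-p_{X+Y}=L_s$. The same description gives
$$\beta_s(L_s)=E(V^s)\Big\{\frac12-\frac3{2(s+1)}\Big\}=\beta_s^*.$$
Write $L_s=P\,\mathbb I_{\{|u|\le1\}}$ with $P(u)=A_0-A_2u^2+A_s|u|^s$. Then $R(L_s)=\int PL_s=A_0-A_s\beta_s^*=R_s$.

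*Step 2: part (i).* Lemma B.1 with $\Psi(r)=r^{s/2}$ shows that $\beta_s(L)>0$. Both $\mathcal L$ and (3.1) are invariant under rescaling, so we may assume $\beta_s(L)=\beta_s^*$.

The function $r\mapsto P(\sqrt r)$ is strictly convex. It vanishes at $r=1$, where its slope is $\kappa(s-2)/8>0$. Hence $\Psi(r):=P(\sqrt r)\mathbb I_{\{r>1\}}$ is convex on $[0,\infty)$ with $\Psi(0)=0$. Since $L_s(u)=P(u)-\Psi(u^2)$ on the whole line, Lemma B.1 gives
$$\langle L_s,L\rangle\ \ge\ \int PL=A_0-A_s\beta_s^*=R_s.$$
It follows that
$$R(L)=\|L-L_s\|^2+2\langle L_s,L\rangle-R_s\ \ge\ R_s+\|L-L_s\|^2.$$
This proves (i), including the case of equality.

*Step 3: part (ii).* The Bernstein polynomials of $q$ in $(|x|,|y|)\in[0,1]^2$ converge uniformly to $q$. Once normalized, each is a finite mixture of products of kernels proportional to $|u|^i(1-|u|)^{N-i}$ on $[-1,1]$. The corresponding functions (2.3) are supported in $[-2,2]$ and converge uniformly to $L_s$. This identifies the infimum.

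Suppose that a single pair attains equality, so that after rescaling $K+G-K*G=L_s$ a.e. Let $a$ and $a'$ be the right endpoints of the essential supports of $K$ and $G$. By symmetry of the formula we may take $a\ge a'$. On $(a,\infty)$ we have $L_s=-K*G$, so $a+a'=1$.

Now $K+G$ agrees a.e. with the continuous function $L_s+K*G$, which vanishes beyond $a$. The essential supremum of $K$ on $[a-\delta,a]$ therefore tends to zero with $\delta$. Consequently
$$-L_s(1-\delta)=\int_{a-\delta}^aK(t)G(1-\delta-t)\,dt=o(\delta),$$
which contradicts $P'(1)>0$.

*Step 4: part (iii).* The strictly convex function $P(\sqrt r)$ is positive at $0$ and has a zero with positive slope at $1$. It thus has exactly one other zero $r_s\in(0,1)$. By convexity, $P(u)/(r_s-u^2)$ extends to a continuous function that decreases in $|u|$ and vanishes at $|u|=1$. Normalize it on $[-1,1]$ to obtain $K_s$.

Then $L_s$ is $K_s$ times a quadratic and has moments $1,0,0$, so it is the RBC equivalent kernel. Finally, $L_4=\frac{15}{32}(1-u^2)(3-7u^2)$, so $K_4\propto1-u^2$.

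*Step 5: part (iv).* Taylor's formula gives
$$\int L\gamma-\gamma(0)=\int_0^\infty H(t)\{\gamma^{(s)}(t)+(-1)^s\gamma^{(s)}(-t)\}\,dt,\qquad H(t):=\int\frac{(|u|-t)_+^{s-1}}{2(s-1)!}L(u)\,du.$$
The function $r\mapsto(\sqrt r-t)_+^2$ has the nondecreasing derivative $(1-t/\sqrt r)_+$. It is therefore convex, and so is its power $3/2$. By Lemma B.1, $H\le0$. The supremum defining $B_s(L)$ is then attained at $\gamma(u)=|u|^s/s!$. ∎

### A.3 Proof of Theorem 3.2

Squared length is proportional to $R(L)/h$. Epanechnikov RBC has $R(L)=5/4$, $\mu=1/5$ and $R(K)=3/5$. So, for either method,
$$\ell^{10}=15\,(4/5)^5\cdot R(L)^4\mu^2\cdot\frac{R(L)}{R(K)}.\tag{A.1}$$

Let $L=2K-K*K$. Then $\beta_4(L)=6\mu^2$, and (3.1) gives $R(L)^4\mu^2\ge(5/4)^4/126$.

The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) states that $|\langle\phi_1,\phi_2*\phi_3\rangle|\le(\sqrt3/2)\prod_j\|\phi_j\|_{3/2}$ on the real line. By Cauchy–Schwarz, $\|K\|_{3/2}^3=(\int K^{3/2})^2\le R(K)$. Hence
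$$\|L\|\,\|K\|\ge\langle L,K\rangle\ge(2-\sqrt3/2)R(K),$$
that is, $R(L)/R(K)\ge(4-\sqrt3)^2/4$. Inserting both bounds in (A.1) proves the first claim.

For the second, let $K_E$ be the Epanechnikov kernel and take
$$K:=(1-N^{-3})K_E+N^{-4}K_E(\cdot/N).$$
As $N\to\infty$, we have $K\to K_E$ in $L^2$ and $\mu\to1/5$, while $\nu:=\int u^4K$ is of exact order $N$. The RBC equivalent kernel is $K(u)(\nu-\mu u^2)/(\nu-\mu^2)$. The factor multiplying $K$ tends to one uniformly on $[-1,1]$ and is $O(N)$ on $[-N,N]$. The second summand of $K$ has $L^2$ norm $O(N^{-7/2})$. So the equivalent kernel tends to $K_E$ in $L^2$, and (A.1) tends to $(12/25)^5$. ∎

### A.4 Proof of Theorem 4.1

*Step 1: monotonicity in the evaluation point.* For $0\le c\le1$, consider the weight $K(u-c)$ on $u>0$. Let $M_j(c)$ be its moments, and let $(u-\zeta_1(c))(u-\zeta_2(c))$ be its monic quadratic orthogonal polynomial. This polynomial is the residual from the weighted linear fit to $u^2$, so
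$$C(c)=\{c-\zeta_1(c)\}\{\zeta_2(c)-c\}.$$
Here $\zeta_1(c)>0$ and $\zeta_2(c)>M_1(c)/M_0(c)\ge c$. In particular, $C(0)<0$.

By log-concavity, these weights increase with $c$ in the likelihood-ratio order. Lemma B.2 then gives $\zeta_j(c)\ge\zeta_j$. Applied to $K(t)\mathbb I_{\{t>-c\}}$ and $K(t)\mathbb I_{\{t>0\}}$, it gives $\zeta_j(c)-c\le\zeta_j$. Treating $c\ge\zeta_1$ and $c<\zeta_1$ separately, we obtain
$$C(c)\le\zeta_2(c-\zeta_1)+c\,(\zeta_1-c)_+.\tag{A.2}$$

Let $r(t):=(1,t)'$ and $\Gamma(c):=\int_{-c}^1rr'K$, so that $\lambda_c(t)=(1,0)\Gamma(c)^{-1}r(t)$. Since $d\Gamma/dc=K(c)r(-c)r(-c)'$, differentiation gives
$$C'(c)=K(c)\lambda_c(-c)\,\zeta_1(c)\zeta_2(c),$$
$$\partial_c\lambda_c(t)=K(c)\lambda_c(-c)\,\frac{(c+t)M_1(c)-M_2(c)}{\det\Gamma(c)}.$$
As $\mu_1(c)\ge0$, we have $\lambda_c(-c)>0$. Hence $C$ is increasing on $[0,1]$.

The ratio $M_2(c)/M_1(c)$ is the mean of the density proportional to $uK(u-c)$ on $u>0$. By the likelihood-ratio order, it is at most its value at $c=1$, which is $1+\mu$. Therefore
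$$\partial_c\lambda_c(t)\ge0\quad\text{whenever }c+t\ge1+\mu.\tag{A.3}$$

*Step 2: the sign of $Q(0)$.* The function $w_0$ is positive and decreasing on $[0,c_0)$ and negative on $(c_0,1)$. So $W(c):=\int_c^1w_0$ starts at one, is convex and decreasing on $[0,c_0]$, and is negative on $[c_0,1)$. By Assumption 4(ii), its unique zero in $(0,1)$ is at most $\xi$. Thus $W(c)\le(1-c/\xi)_+$.

Integrating by parts, and using $C'\ge0$ and (A.2),
$$C_2(0)=C(0)+\int_0^1WC'\ \le\ \frac1\xi\int_0^\xi C\ \le\ \frac{\zeta_1^2}{\xi}\Big(\frac{\zeta_1}6-\frac{9\zeta_2}{50}\Big)<0.$$
Hence $Q(0)>0$.

*Step 3: a substitute for Lemma B.1.* We claim that
$$\int\Lambda_0\psi\ge0\quad\text{for every convex }\psi\ge0\text{ that vanishes on }[0,1+\mu].\tag{A.4}$$
Since $w_0$ is supported in $[0,1]$,
$$\int\Lambda_0\psi=-Q(0)\int_0^1K(t)\int_0^1c\,w_0(c)F_t(c)\,dc\,dt,\qquad F_t(c):=\lambda_c(t)\frac{\psi(c+t)}c.$$

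Fix $t\in[0,1]$. The factor $\psi(c+t)/c$ is nonnegative and nondecreasing in $c$, because $\psi$ is convex and $\psi(t)=0$. Where it is positive, $\lambda_c(t)$ is nondecreasing in $c$ by (A.3). Also, $\mu_2(c)$ increases and $\mu_1(c)$ decreases, so Assumption 4(i) gives $\lambda_c(t)\ge0$ for $c\ge c_0$.

These three facts give $F_t(c)\le F_t(c_0)$ for $c\le c_0$, and $F_t(c)\ge F_t(c_0)$ for $c\ge c_0$. The function $c\,w_0(c)$ integrates to zero and changes sign from positive to negative at $c_0$. The inner integral therefore equals
$$\int_0^1c\,w_0(c)\{F_t(c)-F_t(c_0)\}\,dc\le0.$$
This proves (A.4).

*Step 4: comparison with $T_b$.* Let $P_b$ be the cubic that equals $T_b$ on $[0,b]$, and put $\psi:=-P_b\mathbb I_{\{u>b\}}$. We have $P_1(1)=0$, $P_1'(1)=-12$ and $P_1''<0$ on $[1,\infty)$. So $\psi$ is convex and nonnegative, and (A.4) applies because $b\ge1+\mu$.

By the choice of $b$, $R(T_b)=R(\Lambda_0)=72/(7b)$. Since $T_b=P_b+\psi$ and $\Lambda_0$ has moments $1,0,0$,
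$$\frac{72}{7b}-\frac12\|\Lambda_0-T_b\|^2=\langle T_b,\Lambda_0\rangle\ \ge\ \frac{12}b-\frac{60\,m_3(\Lambda_0)}{b^4}.$$
Rearranging,
$$m_3(\Lambda_0)\ge\frac{b^3}{35}+\frac{b^4}{120}\|\Lambda_0-T_b\|^2.$$
For $\max(b,1+c_0)<u<2$ we have $T_b(u)=0$, while $\Lambda_0(u)=-Q(0)\int_{u-1}^1w_0(c)w_c(u)\,dc>0$. Hence $m_3(\Lambda_0)>b^3/35=m_3(T_b)$.

Finally, $\int_t^1T(u)(u-t)^2du=t^2(1-t)^4\ge0$. Taylor's formula then gives $B_3(T_b)=m_3(T_b)/6$, whereas $B_3(\Lambda_0)\ge m_3(\Lambda_0)/6$. ∎

### A.5 Proof of Proposition 4.1

By rescaling, take $b=1$. Let $\gamma:=T/12$ on $[0,5/6]$, and for $u\ge5/6$ let
$$\gamma(u):=\tfrac53(\tfrac43-u)_+^3-4(\tfrac76-u)_+^3-2(1-u)_+^3.$$
At $5/6$, both pieces have value $11/216$, slope $1/4$ and second derivative $-5$. The third derivative takes the values $-30,26,14,-10,0$. Also $\gamma(0)=1$, and integration gives
$$\|\gamma\|^2=\frac1{14}+\frac{7408}{105\cdot6^7}<\frac{1.0036}{14}.$$

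Put $\ell:=\sqrt{R(L)/R(T)}$. The hypothesis says that $B_3(L)\le\ell B_3(T)=\ell/210$. Hence
$$1=\gamma(0)\le30B_3(L)+\|L\|\,\|\gamma\|\le\ell\Big(\frac17+\frac67\sqrt{1.0036}\Big)<1.002\,\ell.\qquad∎$$

### A.6 Proof of Proposition 4.2

For the uniform kernel and $0\le c\le1$,
$$w_c(u)=\frac1{1+c}\Big\{1-\frac{3(1-c)(2u-1-c)}{(1+c)^2}\Big\}\quad(0\le u\le1+c),\qquad C(c)=\frac{-1+4c-c^2}6.$$
For $c\ge1$ we have $C(c)=1/3$, which is the same quadratic plus $(c-1)(c-3)/6$. Applying $S$ gives
$$C_2(c)=\frac56C(c)+\frac16\int_1^{1+c}w_c(u)(u-1)(u-3)\,du,\qquad0\le c\le1.$$
This is a continuous rational function of $c$, with $C_2(0)=-5/36$.

For $0<c\le2-\sqrt3$, the weight $w_c$ is negative on $(1,1+c)$. Since $C(2-\sqrt3)=0$, it follows that $C_2(2-\sqrt3)>0$. So $C_2$ has an isolated zero $c_*\in(0,2-\sqrt3)$. There $C(c_*)<0$, and hence $|Q(c)|\to\infty$ as $c\to c_*$.

For $2<u<2+c$ we have $\Lambda_c(u)=-\tfrac12Q(c)\int_{u-1}^{1+c}w_c$. The $L^2(2,2+c)$ norm of this last integral is continuous in $c$ and positive at $c_*$. Thus $R(\Lambda_c)\to\infty$.

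The RBC constant is the sum of squares, at $c$, of the first three orthonormal Legendre polynomials on a window of length at least one. It is at most $1+3+5=9$. ∎

## B Auxiliary Results

The first lemma uses the convexity argument familiar from Clarkson's (1936) inequalities.

**Lemma B.1.** *If $\Psi$ is convex on $[0,\infty)$ with $\Psi(0)=0$, then $\int\Psi(u^2)L(u)\,du\le0$ for every $L\in\mathcal L$. The inequality is strict if $\Psi$ is strictly convex.*

*Proof.* The variables $X+Y$ and $X-Y$ have the same law. By convexity, and then by superadditivity,
$$E\Psi((X+Y)^2)=\tfrac12E\{\Psi((X+Y)^2)+\Psi((X-Y)^2)\}\ge E\Psi(X^2+Y^2)\ge E\Psi(X^2)+E\Psi(Y^2).$$
Strictness follows because $XY\ne0$ almost surely. ∎

The second lemma is a version of A. Markov's theorem on zeros (Szegő, 1975, Section 6.12) that allows different supports.

**Lemma B.2.** *Let $\omega_0,\omega_1\ge0$ be bounded weights of positive mass on a bounded interval on which $\omega_0+\omega_1>0$. Suppose that $\omega_1/\omega_0\in[0,\infty]$ is nondecreasing. Then each zero of the quadratic orthogonal polynomial of $\omega_1$ is at least the corresponding zero for $\omega_0$.*

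*Proof.* For $0<\theta<1$, put $\omega:=(1-\theta)\omega_0+\theta\omega_1$. The function $\eta:=(\omega_1-\omega_0)/\omega$ is nondecreasing. Let $a$ and $a'$ be the two zeros for $\omega$, in either order. They are simple, and hence differentiable in $\theta$.

Differentiate the identity $\int(u-a)(u-a')^2\omega=0$ and use $\int(u-a)(u-a')\omega=0$. This gives
$$\frac{da}{d\theta}\int(u-a')^2\omega=\int(u-a)(u-a')^2\{\eta(u)-\eta(a)\}\,\omega\ \ge\ 0.$$
The result follows by continuity at $\theta=0$ and $\theta=1$. ∎
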